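\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dee}{\,\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\TE}{\mathrm{TE}}
\newcommand{\TEn}{\TE_{\mathrm{NRST}}}
\newcommand{\TEs}{\TE_{\mathrm{ST}}}

\title{Tour effectiveness of simulated tempering via crossing counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tour Effectiveness (TE) is a diagnostic that bounds the Monte Carlo error of
regenerative Simulated Tempering (ST). Biron-Lattes, Campbell and
Bouchard-C\^ot\'e computed it exactly under an idealized model of exploration,
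and concluded that non-reversible ST (NRST) outperforms reversible ST. However,
their proof depends on renewal theory and on the round trip theorem for parallel
tempering. In this work, we give a short, self-contained proof of their theorem.
It rests on the fact that a path which returns to its starting level crosses
every edge equally often in both directions. Both formulas then follow from a
single telescoping sum. The same argument gives the TE for arbitrary level
distributions, a case that those authors left open.
\end{abstract}

\section{Introduction}\label{sec:intro}

Simulated Tempering (ST) is a Markov chain Monte Carlo method that moves along a
ladder of distributions joining a tractable reference to a target
\citep{marinari1992,geyer1995}. Exact draws from the reference cut the run into
independent \emph{tours}. The quality of the resulting estimates depends on how
evenly the visits to the target are shared among these tours, which
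\citet{biron2025} measure by the \emph{Tour Effectiveness} (TE). Their main
theorem (Theorem 4.4; we use the numbering of the arXiv version) expresses TE in
terms of rejection probabilities, for ST and for a non-reversible variant, NRST.
It shows that NRST is the better of the two, and it underlies their tuning
procedure.

The formulas are simple, but their derivation is indirect. It determines the law
of the number of visits to the target from two hitting probabilities. These are
recovered, through laws of large numbers, from the mean length of a tour and the
mean duration of a round trip. The latter is imported from
\citet[Thm.~1]{syed2022}.

Our approach is to count how often each edge of the ladder is crossed, which
avoids computing any hitting probability or duration. It yields:
\begin{enumerate}
\item A proof of the full theorem, for both samplers at once, that uses only the
Markov property and linearity of expectation.
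\item Formulas for TE under any distribution over levels, showing that NRST
dominates ST however that distribution is tuned.
\end{enumerate}
We also derive the fine-grid limit of TE in a few lines. None of the proofs
invokes a result of \citet{biron2025} or \citet{syed2022}.

\section{Background}\label{sec:background}

\subsection{Simulated tempering}

Fix a probability density $\pi_0$ with respect to a measure $\mathrm{d}x$ on a
space $\mathcal X$, and a potential $V:\mathcal X\to(-\infty,\infty]$ with
$0<\int\pi_0e^{-V}\dee x<\infty$. The tempered densities are $\pi^{(0)}:=\pi_0$
and
\[
\pi^{(\beta)}:=\frac{\pi_0e^{-\beta V}}{\mathcal Z(\beta)},\qquad
\mathcal Z(\beta):=\int\pi_0e^{-\beta V}\dee x,\qquad \beta\in(0,1].
\]
They are well defined because $e^{-\beta V}\le 1+e^{-V}$. The target is
$\pi:=\pi^{(1)}$. Choose $N\ge1$, a grid $0=\beta_0<\dots<\beta_N=1$, and positive
\emph{level probabilities} $\{p_i\}_{i=0}^N$. Write $\pi_i:=\pi^{(\beta_i)}$.

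Both samplers have a state $(x,i,\eps)$, with level $i\in\{0,\dots,N\}$ and
direction $\eps\in\{-1,+1\}$. An iteration has two parts. The \emph{tempering}
step proposes the level $j=i+\eps$. It rejects if $j\notin\{0,\dots,N\}$, and
otherwise accepts with probability
\[
\alpha_{i,j}(x):=\min\left\{1,\frac{p_j\pi_j(x)}{p_i\pi_i(x)}\right\},
\]
which is a function of $V(x)$. The \emph{exploration} step, at the resulting level
$i$, updates $x$ by a $\pi_i$-invariant kernel $K_i$, where $K_0(x,\cdot)=\pi_0$.
The samplers differ only in how they choose the direction:
\begin{itemize}
\item NRST keeps $\eps$ after an acceptance and reverses it after a rejection.
\item ST draws a fresh fair sign $\eps$ for every proposal.
\end{itemize}
Thus in the state $(x_n,i_n,\eps_n)$ at time $n$, the sign $\eps_n$ is the
direction of the \emph{next} proposal. (For ST, \citet{biron2025} record the
previous direction instead, which has no effect on the levels.)

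\subsection{Tour effectiveness}

A \emph{tour} starts from $i_0=0$ and $x_0\sim\pi_0$, with $\eps_0=+1$ for NRST
and a fair sign for ST. It ends at
\[
T:=\inf\{n\ge1:i_n=0\}.
\]
For NRST, $\eps_T=-1$ automatically, so $T$ is the hitting time of the atom
$\mathcal X\times\{0\}\times\{-1\}$ used by \citet{biron2025}. Write $\EE_0$ for
expectation over a tour, and $v:=\#\{0\le n<T:i_n=N\}$ for the number of visits to
the top level. Then
\[
\TE:=\frac{\EE_0[v]^2}{\EE_0[v^2]}.
\]
The interest of this ratio is that $4/\TE$ bounds the asymptotic variance of the
regenerative estimator of $\pi(h)$ whenever $|h|\le1$
\citep[Thm.~4.3]{biron2025}.

\section{Theoretical analysis}\label{sec:analysis}

\subsection{The index process}\label{sec:index}

TE is determined by the \emph{index process} $\{(i_n,\eps_n)\}_{n\ge0}$. We study
it under Assumption 4.1 of \citet{biron2025}, by which one exploration step
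refreshes the potential.

\begin{assumption}\label{assu:ele}
For each $i\in\{1,\dots,N\}$ there is a law $q_i$ on $\mathbb R$ such that, for
$\pi$-almost every $x$, a draw $x'\sim K_i(x,\cdot)$ satisfies $V(x')\sim q_i$.
\end{assumption}

For adjacent levels let $\alpha_{i,j}:=\int\alpha_{i,j}(x)\pi_i(x)\dee x$, and set
$\alpha_{0,-1}=\alpha_{N,N+1}=0$. For $i\in\{1,\dots,N\}$, the definition of
$\alpha_{i,j}(x)$ gives
\begin{equation}\label{eq:overlap}
p_{i-1}\alpha_{i-1,i}=p_i\alpha_{i,i-1}
=\int\min\{p_{i-1}\pi_{i-1},\,p_i\pi_i\}\dee x=:f_i.
\end{equation}
Here $f_i>0$, since both densities are positive wherever $\pi$ is. Define
\[
\alpha_i:=(\alpha_{i-1,i}+\alpha_{i,i-1})/2,\qquad\rho_i:=1-\alpha_i.
\]
If $\{p_i\}$ is uniform, \eqref{eq:overlap} shows that
$\alpha_{i-1,i}=\alpha_{i,i-1}=\alpha_i$.

The following reduction is known \citep[Prop.~4.2]{biron2025}. We prove it, along
with all other statements, in Appendix~\ref{app:proofs}.

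\begin{proposition}\label{prop:markov}
Under Assumption~\ref{assu:ele}, the index process of either sampler is a Markov
chain, in which the proposal made from $(i,\eps)$ is accepted with probability
$\alpha_{i,i+\eps}$. From any initial state of this chain, $T$ has finite mean.
\end{proposition}

\subsection{The Tour Effectiveness formula}\label{sec:formula}

We can now state the main theorem.

\begin{theorem}[{\citealp[Thm.~4.4]{biron2025}}]\label{thm:main}
Suppose that Assumption~\ref{assu:ele} holds and that $\{p_i\}_{i=0}^N$ is
uniform. Then
\[
\TEn=\frac{1}{1+2\sum_{i=1}^N\frac{\rho_i}{1-\rho_i}}
>\frac{1}{4N-1+4\sum_{i=1}^N\frac{\rho_i}{1-\rho_i}}=\TEs.
\]
\end{theorem}

The proof (Appendix~\ref{app:formula}) explains each term. A tour crosses every
edge equally often in both directions, so the mean number of upward proposals is
the same at all levels. This gives the first moment of $v$. The second moment is
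determined by the mean number of visits to the top during a \emph{descent} from
level $N$ to level $0$. A descent crosses each edge once more downwards than
upwards, and on edge $i$ the extra crossing costs $1/\alpha_i$ proposals on
average. For ST these costs add up. For NRST, momentum supplies one downward
proposal at each level, which lowers the cost to
$1/\alpha_i-1=\rho_i/(1-\rho_i)$.

\subsection{Arbitrary level distributions}\label{sec:general}

Making $\{p_i\}$ exactly uniform requires the unknown constants
$\mathcal Z(\beta_i)$. For this reason, the Discussion of \citet{biron2025} asks
for a version of Theorem~\ref{thm:main} without uniformity. The counting argument
provides one, in terms of the overlaps $f_i$ in \eqref{eq:overlap}.

\begin{theorem}\label{thm:general}
Under Assumption~\ref{assu:ele}, for any positive level probabilities,
\[
\frac1{\TEn}=\frac{p_0}{p_N}+2p_0\sum_{i=1}^N\left(\frac1{f_i}-\frac1{p_i}\right),
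\qquad
\frac1{\TEs}=4p_0\sum_{i=1}^N\frac1{f_i}-\frac{p_0}{p_N}.
\]
In particular, $\TEn>2\,\TEs$.
\end{theorem}

Theorem~\ref{thm:general} shows that the advantage of NRST survives any error in
tuning, as long as the two samplers share a grid and level probabilities.

\subsection{Limit of fine grids}\label{sec:limit}

With uniform levels, \eqref{eq:overlap} identifies $\rho_i$ as the total variation
distance between $\pi_{i-1}$ and $\pi_i$. Hence $\sum_i\rho_i$ is the length of a
polygon inscribed in the curve $\beta\mapsto\pi^{(\beta)}$. The length of the
curve itself is the \emph{tempering barrier}
\[
\Lambda:=\int_0^1\lambda(\beta)\dee\beta,\qquad
\lambda(\beta):=\tfrac12\,\EE^{(\beta)}\big|V-\EE^{(\beta)}[V]\big|,
\]
where $\EE^{(\beta)}$ denotes expectation under $\pi^{(\beta)}$.

\begin{corollary}\label{cor:limit}
Let $V$ be integrable under $\pi_0$ and $\pi$. Along any sequence of grids with
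mesh tending to zero, for each of which the hypotheses of Theorem~\ref{thm:main}
hold,
\[
\TEn\to\frac1{1+2\Lambda},\qquad\TEs\to0.
\]
\end{corollary}

This recovers Corollary 4.14 of \citet{biron2025}, with first moments in place of
second moments and without their Assumptions 4.6 and 4.12.

\section{Related work}\label{sec:related}

The diagnostic, the form of NRST used here and Theorem~\ref{thm:main} are due to
\citet{biron2025}, whose proof is the only earlier one we know. It writes $v$ as a
constant times the product of a Bernoulli and a geometric variable. Their Lemma
C.8 finds the two parameters using the strong law, the law of large numbers for
renewal processes, the mean tour length, a reflection of the ladder, and the round
trip times of \citet{syed2022}. In the reversible case, the round trip time goes
back to \citet{nadler2007}. One could shorten that route by solving first-step
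equations for the two hitting probabilities. Our proof needs neither these
probabilities nor the law of $v$.

The tools we use are classical, and our contribution is to apply them to TE.
Expected net crossings are the currents in the electrical theory of reversible
chains \citep{doyle1984}, and our calculation for ST amounts to adding resistors
in series. \citet{balazs2016} develop an electrical theory for non-reversible
chains. The ratio $\rho/(1-\rho)$ is familiar in physics as the resistance of a
scatterer \citep{landauer1970}, and its additivity is implicit in the treatment of
a pile of plates by \citet{stokes1862}. Our second moment identity is the standard
one for visits in an absorbing chain \citep[Thm.~3.3.3]{kemeny1960};
\citet{biron2025} cite it only to show that $\EE_0[v^2]$ is finite. The view of
the barrier as a length comes from work on parallel tempering
\citep{syed2021,syed2022}.

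Non-reversible simulated tempering was studied earlier by \citet{sakai2016}. More
recently, \citet{roberts2025} compare reversible and non-reversible tempering
through diffusion limits, and \citet{robichon2026} study mean first-passage times
on lifted path graphs.

\section{Discussion}

We obtained the TE of both samplers by balancing the crossings of each edge and
the directions at each level. The two calculations differ in one term, which
records that successive visits of NRST to a level point in opposite directions.

Theorem~\ref{thm:general} makes it possible to optimize the level probabilities
jointly with the grid, a question we have not pursued. Another direction is to
relax Assumption~\ref{assu:ele}. The pathwise counts remain valid without it, but
the acceptance probability of a proposal then depends on the past.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:index}}

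\begin{proof}[\textbf{Proof of Proposition~\ref{prop:markov}}]
On the event that the level is $i$, the law of $x$ is absolutely continuous with
respect to $\pi_i$. Indeed, this holds initially; tempering preserves it because a
move to $j$ requires $\pi_j(x)>0$; and exploration preserves it by invariance. For
$i\ge1$, $\pi_i$ and $\pi$ have the same null sets, so the exceptional set in
Assumption~\ref{assu:ele} is almost surely avoided.

Integrating the assumption against $\pi_i$ and using invariance shows that $q_i$
is the law of $V$ under $\pi_i$. At level $0$ the draw is exact. Hence, given the
index process up to time $n$, $V(x_n)$ has the law of $V$ under $\pi_{i_n}$. The
next proposal is therefore accepted with conditional probability
$\alpha_{i_n,i_n+\eps_n}$, which proves the first claim.

From any state above level $0$, the chain can turn downwards and then have every
proposal accepted until it reaches level $0$. This has positive probability by
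\eqref{eq:overlap}. As there are finitely many states, $T$ has finite mean.
\end{proof}

\subsection{Proofs for Section~\ref{sec:formula}}\label{app:formula}

We run the chain of Proposition~\ref{prop:markov} until time $T$ from two starting
points. One gives a tour. The other gives a \emph{descent}, which starts from
$i_0=N$, with $\eps_0=-1$ for NRST and a fair sign for ST; we write $\EE_N$ for
its expectation. Set
\[
b:=\begin{cases}0&\text{for a tour},\\1&\text{for a descent},\end{cases}
\qquad
\theta:=\begin{cases}0&\text{for ST},\\1&\text{for NRST}.\end{cases}
\]
In either run, let $u_i$ and $d_i$ be the expected numbers of times $0\le n<T$
spent at $(i,+1)$ and $(i,-1)$, respectively. Call a time $n<T$ \emph{marked} if
$i_n=N$ and, in the case of NRST, also $\eps_n=-1$. Let $w$ be the number of
marked times. Its mean is $u_N+d_N$ for ST and $d_N$ for NRST.

\begin{lemma}\label{lem:count}
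Under Assumption~\ref{assu:ele}, for any level probabilities and all
$i\in\{1,\dots,N\}$,
\begin{align}
\alpha_{i,i-1}\,d_i-\alpha_{i-1,i}\,u_{i-1}&=b,\label{eq:edge}\\
d_i-u_i&=\theta b.\label{eq:level}
\end{align}
Moreover,
\begin{equation}\label{eq:pairs}
\frac1{\TE}=\frac{2\EE_N[w]-1}{\EE_0[w]}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Edges.} The path ends at level $0$, so its steps $i\to i-1$ outnumber its
steps $i-1\to i$ by exactly $b$. Since $\{n<T\}$ is determined at time $n$, the
expected number of steps $i\to i-1$ is
\[
\sum_{n\ge0}\PP(n<T,\ i_n=i,\ \eps_n=-1)\,\alpha_{i,i-1}=\alpha_{i,i-1}\,d_i.
\]
Likewise, that of steps $i-1\to i$ is $\alpha_{i-1,i}\,u_{i-1}$. This proves
\eqref{eq:edge}.

\emph{Levels.} For ST, $\eps_n$ is a fair sign independent of $i_0,\dots,i_n$, so
$d_i=u_i$. For NRST, successive visits to level $i$ have opposite directions: from
$(i,\eps)$ the chain either reverses on the spot, or leaves and can only come back
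moving in direction $-\eps$. The last visit before $T$ points down. The first, if
there is one, points up in a tour. A descent always visits level $i$, and its
first visit points down. So downward visits outnumber upward ones by exactly $b$,
which proves \eqref{eq:level}. Taking $i=N$ also shows that $v=2w$ in an NRST
tour, while $v=w$ for ST.

\emph{Second moment.} In a tour, let $w_n$ count the marked times in $[n,T)$. As
$n$ runs through the marked times, $w_n$ takes the values $w,w-1,\dots,1$. Hence
\[
w^2=\sum_{n\ge0}\mathbf 1\{n\text{ is marked}\}\,(2w_n-1).
\]
Given that $n$ is marked, the chain from time $n$ is a descent by the Markov
property, so $w_n$ has conditional mean $\EE_N[w]$. Thus
$\EE_0[w^2]=\EE_0[w]\,(2\EE_N[w]-1)$. Since $v$ is a constant multiple of $w$, and
$\EE_0[w]>0$ by \eqref{eq:overlap}, dividing by $\EE_0[w]^2$ gives
\eqref{eq:pairs}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
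Let $S:=\sum_{i=1}^N\rho_i/(1-\rho_i)=\sum_{i=1}^N(1/\alpha_i-1)$. Both acceptance
probabilities in \eqref{eq:edge} equal $\alpha_i$. Dividing by $\alpha_i$ and
subtracting \eqref{eq:level} gives
\[
u_i-u_{i-1}=b\left(\frac1{\alpha_i}-\theta\right).
\]
In a tour, it follows that $d_N=u_N=u_0$, which is $1$ for NRST and $1/2$ for ST.
So $\EE_0[w]=1$ for both. In a descent $u_0=0$, and summing over $i$ gives
\[
\EE_N[w]=\begin{cases}
1+u_N=1+S&\text{for NRST},\\
2u_N=2(N+S)&\text{for ST}.
\end{cases}
\]
By \eqref{eq:pairs}, $1/\TEn=1+2S$ and $1/\TEs=4N-1+4S$. The second is strictly
larger because $N\ge1$ and $S\ge0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:general}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:general}}]
By \eqref{eq:overlap}, equation \eqref{eq:edge} reads
$d_i/p_i-u_{i-1}/p_{i-1}=b/f_i$. Substituting \eqref{eq:level} and summing over
$i$ gives
\[
\frac{u_N}{p_N}=\frac{u_0}{p_0}
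+b\sum_{i=1}^N\left(\frac1{f_i}-\frac{\theta}{p_i}\right).
\]
The values of $u_0$ are as before. The case $b=0$ therefore gives
$\EE_0[w]=p_N/p_0$ for both samplers, and the case $b=1$ gives
$u_N=p_N\sum_{i=1}^N(1/f_i-\theta/p_i)$. Again $\EE_N[w]$ is $1+u_N$ for NRST and
$2u_N$ for ST, so \eqref{eq:pairs} yields the two formulas. Finally,
\[
\frac1{\TEs}-\frac2{\TEn}=4p_0\sum_{i=1}^N\frac1{p_i}-\frac{3p_0}{p_N}
\ge\frac{p_0}{p_N}>0.\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:limit}}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:limit}}]
The $\beta$-derivative of $\pi_0e^{-\beta V}$ is bounded in absolute value by the
integrable function $\pi_0|V|(1+e^{-V})$. By dominated convergence,
$\beta\mapsto\pi_0e^{-\beta V}$ is a continuously differentiable map from $[0,1]$
to $L^1(\mathrm dx)$. Its integral $\mathcal Z$ is positive, so
$\beta\mapsto\pi^{(\beta)}$ is also continuously differentiable. The derivative is
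$(\EE^{(\beta)}[V]-V)\pi^{(\beta)}$, which has $L^1$ norm $2\lambda(\beta)$. By
\eqref{eq:overlap} and the uniform continuity of this derivative,
\[
\rho_i=\tfrac12\|\pi_i-\pi_{i-1}\|_1
=(\beta_i-\beta_{i-1})\big(\lambda(\beta_i)+o(1)\big),
\]
uniformly in $i$ as the mesh tends to zero. Since $\lambda$ is continuous,
$\sum_i\rho_i\to\Lambda$ and $\max_i\rho_i\to0$. Hence
$\sum_i\rho_i/(1-\rho_i)\to\Lambda$. As $N\to\infty$, both limits follow from
Theorem~\ref{thm:main}.
\end{proof}

\end{document}
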